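\documentclass[11pt]{article}

\usepackage{amsthm,amssymb,amsmath}

\makeatletter \@addtoreset{equation}{section} \makeatother

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\def\J{\mathcal{J}}
\def\N{\mathcal{N}}
\def\X{\mathcal{X}}
\def\T{\mathcal{T}}
\def\G{\mathcal{G}}
\def\OO{\mathcal{O}}
\def\RR{\mathcal{R}}
\def\R{\mathbb{R}}
\def\e{\varepsilon}
\def\dist{\mathrm{dist}}

\begin{document}

\title{Jacobi matrices of matrix models with a critical set of positive measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study unitary invariant ensembles whose limiting eigenvalue density $\rho$ may vanish
on a large subset of its support. For every potential with a locally H\"older second
derivative and faster than logarithmic growth we prove that the smallest limit point of
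the off-diagonal Jacobi coefficients $J^{(n)}_k$, as $n\to\infty$ and $k/n\to1$, is one
quarter of the Lebesgue measure of $\{\rho>0\}$. We then fix a compact nowhere dense set
$E\subset(-2,2)$ and consider a class of $C^\infty$ potentials for which $\rho$ vanishes
on $E$. A Baire generic member of this class is one-cut, and the limit points of its
Jacobi matrix at $k=n$ are exactly the Jacobi matrices of norm at most $2$ which are
reflectionless on $(-2,2)\setminus E$. If $E$ has positive measure, the central limit
theorem for the trace fails for these one-cut ensembles.
\end{abstract}

\section{Introduction}\label{sec:1}

Much of the theory of unitary invariant ensembles, or matrix models, rests on the Jacobi
matrix of the associated orthogonal polynomials. When the eigenvalues fill one interval,
one expects the entries of this matrix to become constant in the limit, and zeros of the
eigenvalue density only to slow down the convergence. We show that for smooth non
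analytic potentials this can fail, and we find by how much.

Consider $n\times n$ Hermitian matrices distributed according to
\begin{equation}\label{ens}
Z_n^{-1}\exp\{-n\mathrm{Tr}\,V(M)\}\,dM .
\end{equation}
For a measure or a density $\mu$ write $L[\mu](z)=\int\log|z-y|\,d\mu(y)$. The normalized
counting measure of the eigenvalues converges to the Integrated Density of States (IDS)
$\N$. This is the unique compactly supported probability measure for which
$u=2L[\N]-V$ equals its maximum over $\R$ on the whole support $\sigma$ of $\N$
\cite{BPS,Jo,ST}. We put $W=\max u-u$. For the potentials considered below $\N$ has a
continuous density $\rho$.

Let $P_k^{(n)}$, $k\ge0$, be the orthonormal polynomials for the weight $e^{-nV}$, with
positive leading coefficients, and let $\psi^{(n)}_k=P^{(n)}_ke^{-nV/2}$. Then
\begin{equation}\label{rec}
\lambda\psi_k^{(n)}=J^{(n)}_{k+1}\psi^{(n)}_{k+1}+b^{(n)}_k\psi^{(n)}_k
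+J^{(n)}_k\psi^{(n)}_{k-1},\qquad J_0^{(n)}=0 .
\end{equation}
The coefficients with $k$ near $n$ govern the fluctuations of the eigenvalues. For
instance, the variance of $\mathrm{Tr}\,M$ is $(J_n^{(n)})^2$.

In the regular one-cut case with $\sigma=[-2,2]$ one has $J^{(n)}_n\to1$ and
$b_n^{(n)}\to0$; see \cite{DKMVZ} for analytic $V$ and \cite{APS,MM,To} for non analytic
$V$. Linear eigenvalue statistics are then asymptotically Gaussian \cite{Jo,BD}. If
$\sigma$ has several components, the coefficients are asymptotically quasi periodic and
the central limit theorem generally fails \cite{DKMVZ,BDE,Pa}.

Between these situations lie the critical cases, where $\sigma=[-2,2]$ but the
\emph{critical set}
\[
E=\{\lambda\in(-2,2):\rho(\lambda)=0\}
\]
is not empty. For one quadratic zero, $J^{(n)}_n-1$ oscillates with amplitude of order
$n^{-1/3}$, given by the Hastings--McLeod solution of the Painlev\'e II equation. This
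was proved in \cite{BI} for the quartic potential, in \cite{CKV} for analytic
potentials, and by Shcherbina \cite{Sh} for even potentials of finite smoothness. A
central limit theorem which allows finitely many zeros of finite order is proved, for
suitable test functions, in \cite{BLS}.

For analytic $V$ the set $E$ is finite. Once analyticity is given up, as in \cite{Sh},
$E$ can be any compact nowhere dense subset of $(-2,2)$, even a Cantor set of positive
measure. We ask how far the Jacobi coefficients can then be from their usual limits, and
which matrices replace the constant one.

We use the following conditions.
\begin{description}
\item[C1.] \textit{$V\in C^2(\R)$, $V''$ is locally H\"older with some exponent
$\alpha>0$, and $V(\lambda)/\log|\lambda|\to+\infty$ as $|\lambda|\to\infty$.}
\item[C2.] \textit{$\sigma=[-2,2]$, and $W>0$ outside $\sigma$.}
\end{description}
Lebesgue measure is denoted by $|\cdot|$. The first theorem assumes nothing about the
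support or the zeros of $\rho$.

\begin{theorem}\label{thm:1}
Under condition C1
\begin{equation}\label{main}
\lim_{\e\to0}\;\liminf_{n\to\infty}\;\min_{|k-n|\le\e n}J^{(n)}_k
=\frac14\,\big|\{\lambda:\rho(\lambda)>0\}\big| .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:1}
Under conditions C1 and C2
\[
\lim_{\e\to0}\;\limsup_{n\to\infty}\;\max_{|k-n|\le\e n}\big|J^{(n)}_k-1\big|=\frac{|E|}{4}.
\]
\end{corollary}

\begin{remark}
The analysis of \cite{Sh} starts from the relation $J_k^{(n)}\to1$ for $k-n=o(n)$ (see
Lemma 1 there and the remark attached to it). By Corollary \ref{cor:1}, this relation
fails for \emph{every} potential satisfying C1 and C2 with $|E|>0$. The situation differs
from that of a fixed measure on $[-2,2]$, where Rakhmanov's condition of almost
everywhere positive density is sufficient for convergence but not necessary
\cite{Ra,Si}.
\end{remark}

The indices $k$ which we use to attain (\ref{main}) are smaller than $n$. The second
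theorem concerns $k=n$, that is, the ensemble (\ref{ens}) itself.

Let $\J^{(n,k)}$ be the Jacobi matrix with entries $a_l=J^{(n)}_{k+l}$,
$b_l=b^{(n)}_{k+l}$. Limits of such matrices are taken entrywise. They are Jacobi
matrices on $\ell^2(\mathbb Z)$,
\[
(\J x)_l=a_{l+1}x_{l+1}+b_lx_l+a_lx_{l-1}.
\]
A bounded matrix $\J$ with resolvent $G(z)=(\J-z)^{-1}$ is \emph{reflectionless} on a set
$B$ if $\Re G_{ll}(\lambda+i0)=0$ for all $l$ and almost all $\lambda\in B$.

Now fix a non-empty compact nowhere dense set $E\subset(-2,2)$, and let $\RR(E)$ be the
set of all $\J$ with $\|\J\|\le2$ which are reflectionless on $(-2,2)\setminus E$. If
$|E|=0$, it contains only the constant matrix $a_l=1$, $b_l=0$. If $|E|>0$, it is
parametrized by two functions on $E$ (Proposition \ref{p:par}).

Let $\rho_0=(2\pi)^{-1}\sqrt{(4-\lambda^2)_+}$. Denote by $\X(E)$ the set of probability
densities $\rho$ on $[-2,2]$ such that $\rho-\rho_0\in C^\infty(\R)$ and $\rho$ vanishes
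on $E$ with all its derivatives. With the $C^\infty$ topology for $\rho-\rho_0$ it is a
convex, completely metrizable space. To $\rho\in\X(E)$ we assign the $C^\infty$ potential
\begin{equation}\label{Vrho}
V_\rho=\frac{\lambda^2}{2}-1+2L[\rho-\rho_0]=2L[\rho]+W_0 ,
\end{equation}
where $W_0=0$ on $[-2,2]$ and $W_0(\lambda)=\int_2^{|\lambda|}\sqrt{y^2-4}\,dy$ elsewhere.
It satisfies C1. Its IDS has density $\rho$, with the usual square root behaviour at
$\pm2$, and $W=W_0$.

\begin{theorem}\label{thm:2}
For every $\rho$ in a dense $G_\delta$ subset of $\X(E)$ the potential $V_\rho$ satisfies
C1 and C2, its critical set is $E$, and the set of limit points of $\J^{(n,n)}$, as
$n\to\infty$, is exactly $\RR(E)$. In particular, the sets of limit points of
$J^{(n)}_n$ and of $b^{(n)}_n$ are the intervals
\[
\Big[1-\frac{|E|}4,\;1+\frac{|E|}4\Big]\qquad\hbox{and}\qquad
\Big[-\frac{|E|}2,\;\frac{|E|}2\Big].
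\]
\end{theorem}

\begin{corollary}\label{cor:2}
Let $|E|>0$ and let $V=V_\rho$ be as in Theorem \ref{thm:2}. For every $a$ with
$|a-1|\le|E|/4$ some subsequence of $\mathrm{Tr}\,M-\mathbf E\,\mathrm{Tr}\,M$ converges
to a law of variance $a^2$. Some subsequence converges to a law which is not Gaussian.
\end{corollary}

\begin{remark}
Theorem \ref{thm:2} is a statement about generic potentials. We do not know whether
$|E|>0$ prevents the convergence of $J_n^{(n)}$ for every potential satisfying C1 and C2.
\end{remark}

Let us indicate the closest earlier results. For regular analytic potentials
(\ref{main}) can be extracted from the formulas of \cite{DKMVZ}. That limit matrices are
reflectionless is an analogue of Remling's theorem for a fixed measure \cite{Re}. Here it
is the easy half of the argument, and it follows from a variant of the identity behind
Lemma 1 of \cite{Sh}. Our main task is the opposite one, to prove that the limits allowed
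by this constraint really occur. Fixed orthogonality measures supported on an interval,
with different Gaussian limits along different subsequences, were constructed in
\cite{BD}. Those examples are not of the form (\ref{ens}).

Section \ref{sec:2} deduces the theorems and corollaries from three lemmas on matrix
models, which are proved in Section \ref{sec:3}. The Appendix contains the proofs of the
general facts on Jacobi matrices that we need. Propositions \ref{p:pot}, \ref{p:par} and
\ref{p:CF} are quoted from the literature.

\section{Proofs of Theorems \ref{thm:1}, \ref{thm:2}}\label{sec:2}

{\it Proof of Theorem \ref{thm:1}.}
The lower bound will come from spectral properties of the limit matrices. For the upper
bound we take $k/n$ slightly less than $1$ and choose $n$ so that every component of the
new support carries an almost integer mass.

With Theorem \ref{thm:2} in mind, we let the potential vary. Given $V$ satisfying C1,
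call a sequence $(V_j,n_j,k_j)$ \emph{admissible} if $n_j\to\infty$, $k_j/n_j\to1$,
$V_j\in C^1(\R)$, and $V_j-V\to0$, $V_j'-V'\to0$ uniformly on $\R$. Polynomials and Jacobi
matrices then refer to the weight $e^{-n_jV_j}$.

\begin{proposition}[\cite{GR}, {\cite[Chapter III]{ST}}]\label{p:pot}
For an admissible sequence the counting measure of the zeros of $P_{k_j}$, divided by
$n_j$, converges weakly to $\N$. Moreover, with some $\e_j\to0$,
\begin{equation}\label{tail}
\psi_{k_j}^2(\lambda)\le\exp\{-n_j(W(\lambda)-\e_j\log(2+|\lambda|))\},\qquad\lambda\in\R .
\end{equation}
\end{proposition}

These are the theorem on zeros of asymptotically extremal polynomials and the weighted
Bernstein--Walsh inequality. They apply because, on a compact interval, passing from the
$L_2$ norm to the uniform norm, from $V_j$ to $V$, or from $n_j$ to $k_j$ costs a factor
$e^{o(n_j)}$.

\begin{lemma}\label{lem:1}
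Let $V$ satisfy C1. Every admissible sequence has a subsequence along which
$\J^{(n_j,k_j)}$ converges. The limit $\J$ has spectrum in $\{W=0\}$ and is
reflectionless on $\{\rho>0\}$. For each $l$ the measures $\psi^2_{k_j+l}\,d\lambda$
converge weakly to the spectral measure of $\J$ at the site $l$.
\end{lemma}

We recall how reflectionless matrices are described. If $\|\J\|\le R$, then
\begin{equation}\label{H}
H(z):=-\frac1{G_{00}(z)}=(z+R)\exp\int_{-R}^R\frac{\xi(t)\,dt}{t-z}
=z-b_0+\int\frac{d\nu(t)}{t-z},\qquad 0\le\xi\le1 .
\end{equation}
Here $\nu=\nu_++\nu_-$, where $\nu_+$ is $a_1^2$ times the spectral measure of the
restriction of $\J$ to $l\ge1$, and $\nu_-$ is $a_0^2$ times that of the restriction to
$l\le-1$. Write $\nu_+=f\nu$, with $f$ defined $\nu$-almost everywhere. Let $m_+$ and
$m_-$ be the corner entries of the resolvents of the restrictions to $l\ge0$ and
$l\le-1$. For a finite union $K$ of disjoint closed intervals $K^1,\dots,K^p$, let
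$\omega_K$ be its equilibrium measure without external field. Let $\T(K)$ be the set of
matrices which are reflectionless on $K$ and have spectrum in $K$.

\begin{proposition}[\cite{Re}, {\cite[Section 2]{PR}}, \cite{SY}]\label{p:par}
(i) Let $B\subset(-R,R)$, $|B|>0$. The map $\J\mapsto(\xi,f)$ is a bijection between the
matrices of norm at most $R$ which are reflectionless on $B$ and the pairs of functions
with values in $[0,1]$ such that $\xi=f=1/2$ Lebesgue almost everywhere on $B$. For these
matrices all $a_l>0$. The condition on $\xi,f$ is equivalent to
\begin{equation}\label{mm}
a_0^2\,m_+(\lambda+i0)\,\overline{m_-(\lambda+i0)}=1\quad\hbox{a.e. on }B .
\end{equation}

(ii) Let the convex hull of $K$ be $[-R,R]$. Then $\T(K)$ corresponds to the pairs with
$\xi=f=1/2$ on $K$ such that on every gap $(\alpha,\beta)$ one has
$\xi=\mathbf 1_{(x,\beta)}$ for some $x\in[\alpha,\beta]$, with $f(x)\in\{0,1\}$ if
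$\alpha<x<\beta$. The measure $\nu$ consists of the density $|H|/\pi$ on $K$ and of atoms
at the latter points $x$.

(iii) The shift $S:(a_l,b_l)\mapsto(a_{l+1},b_{l+1})$ on $\T(K)$ is topologically
conjugate to the translation of $(\R/\mathbb Z)^{p-1}$ by
$(\omega_K(K^1),\dots,\omega_K(K^{p-1}))$.
\end{proposition}

The next statement is proved in the Appendix. For earlier inequalities of this type see
\cite{DS,Re2}.

\begin{proposition}\label{p:range}
On the set of matrices in Proposition \ref{p:par}(i) the range of $a_0$ is the interval
$[\,|B|/4,\;R-|B|/4\,]$.
\end{proposition}

Put $B=\{\rho>0\}$. If the left hand side of (\ref{main}) were less than $|B|/4$, there
would be an admissible sequence with $V_j=V$ and $\lim J^{(n_j)}_{k_j}<|B|/4$. This is
impossible by Lemma \ref{lem:1} and Proposition \ref{p:range}.

To prove the opposite inequality, let $\N_t$ be $t$ times the IDS of the potential $V/t$.
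Call $t$ \emph{regular} if the following three properties hold. The support $K$ of $\N_t$
is a finite union of disjoint intervals $K^i=[\alpha_i,\beta_i]$. The function
$2L[\N_t]-V$ attains its maximum only on $K$. The ratio of the density of $\N_t$ to
$\dist(\lambda,\partial K)^{1/2}$ lies between two positive constants on $K$.

\begin{proposition}\label{p:CF}
Under condition C1 almost every $t>0$ is regular
(Colombo and Figalli \cite[Theorem 2.3 with $\gamma=0$]{CF}), and $\N_t\le\N$ for $t<1$
(Buyarov and Rakhmanov \cite{BR}).
\end{proposition}

\begin{lemma}\label{lem:2}
Let $V$ satisfy C1 and let $t$ be regular. Suppose that $n\to\infty$ along a sequence for
which $n\N_t(K^i)-k^i\to0$ for all $i$, with integers $k^i=k^i(n)$. Then for
$k=\sum_ik^i$
\[
\limsup J_k^{(n)}\le|K|/4 .
\]
\end{lemma}

Given $\e>0$, choose a regular $t\in(1-\e,1)$. Dirichlet's theorem on simultaneous
approximation provides a sequence as in Lemma \ref{lem:2}. Along it $k/n\to t$, so
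$|k-n|\le\e n$ eventually. Since $\N_t\le\N$, we have $\rho>0$ in the interior of $K$,
whence $|K|\le|B|$. Theorem \ref{thm:1} follows. \hfill$\square$

\medskip

Under condition C2 we have $|B|=4-|E|$ and can take $R=2$. Lemma \ref{lem:1} and
Proposition \ref{p:range} then give $|a_0-1|\le|E|/4$ for every limit matrix. Together
with Theorem \ref{thm:1} this proves Corollary \ref{cor:1}.

\medskip

{\it Proof of Theorem \ref{thm:2}.}
Write $\X=\X(E)$ and $U=(-2,2)\setminus E$, and let $\J_n[\rho]$ be the matrix
$\J^{(n,n)}$ for the potential $V_\rho$. Note first that every open set $O\subset U$
which contains one-sided neighborhoods of $\pm2$ equals $\{\rho>0\}$ for some
$\rho\in\X$. Indeed, multiply $\rho_0$ by a cutoff concentrated near $\pm2$, and add a
multiple of a smooth function which is positive on $O$ and vanishes with all derivatives
elsewhere. Taking $O=U$ and using convexity, we see that the densities positive on $U$
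are dense in $\X$. They clearly form a $G_\delta$ set. For these densities C2 holds, the
critical set is $E$, and by Lemma \ref{lem:1} all limit points of $\J_n[\rho]$ lie in
$\RR(E)$.

Let $\OO$ be a set of Jacobi matrices defined by requiring finitely many entries to lie
in given open intervals with rational endpoints. Suppose that $\OO$ meets $\RR(E)$. For
$N\in\mathbb N$ the set
\begin{equation}\label{open}
\{\rho\in\X:\ \J_n[\rho]\in\OO\hbox{ for some }n\ge N\}
\end{equation}
is open, because for fixed $n$ the moments of $e^{-nV_\rho}$ are continuous in $\rho$.
There are countably many pairs $(\OO,N)$. By Baire's theorem it suffices to prove that
(\ref{open}) is dense. We do this by three successive small changes of a given
$\rho\in\X$.

\smallskip

{\it Step 1. Passing to a finite number of intervals.}
Multiply $\rho$ by a cutoff which vanishes within distance $\e$ of $E$, equals $1$ beyond
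distance $3\e$, and has $r$th derivative $O(\e^{-r})$. Restore the lost mass by a
multiple of a fixed bump in $U$. Since all derivatives of $\rho$ vanish on $E$, the result
tends to $\rho$ in $\X$ as $\e\to0$. So we may assume that the support $K_0$ of $\rho$
does not meet $E$. The following is proved in the Appendix.

\begin{proposition}\label{p:tori}
There is a finite union $K$ of closed intervals, $K_0\subset K\subset[-2,2]\setminus E$,
such that for every $\J\in\T(K)$ one has $S^m\J\in\OO$ for some integer $m\ge0$.
\end{proposition}

A convex combination now gives $\tilde\rho\in\X$, as close to $\rho$ as we wish, which is
positive exactly in the interior of $K$. It remains to show that $\tilde\rho$ lies in the
closure of (\ref{open}).

\smallskip

{\it Step 2. Removing the spectrum from the gaps.}
For $V_{\tilde\rho}$ the function $W$ vanishes on the gaps of $K$, so Lemma \ref{lem:1}
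does not place the limit matrices in $\T(K)$. We cannot make $W$ positive there without
leaving $\X$. Instead we add to $n\tilde\rho$ many narrow bumps of mass $3/4$.
Informally, each of them captures a whole eigenvalue, as a newly born cut does
\cite{Cl}, and the resulting shortage of eigenvalues empties the gaps.

\begin{lemma}\label{lem:3}
For every $\delta>0$ there is $h\in C_0^\infty(U)$ with $\int h=0$, non-negative outside
a compact subset of the interior of $K$, with the following property. For all $n\ge1$ and
$k\le n$ the $k$th orthonormal function for the weight $\exp\{-nV_{\tilde\rho}-2L[h]\}$
satisfies
\begin{equation}\label{small}
\psi_k^2(\lambda)\le\delta\qquad\hbox{if }\lambda\in[-2,2],\ \dist(\lambda,K)\ge\delta .
\end{equation}
\end{lemma}

Let $h_j$ correspond to $\delta=1/j$. Since $h_j$ does not depend on $n$, we can choose
$n_j\to\infty$ so fast that $\rho_j=\tilde\rho+h_j/n_j$ belongs to $\X$ and tends to
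$\tilde\rho$. Then
\[
n_jV_{\rho_j}=n_jV_{\tilde\rho}+2L[h_j],
\]
and the sequence $(V_{\rho_j},n_j,n_j)$ is admissible for $V_{\tilde\rho}$. By Lemma
\ref{lem:1} we may assume that $\J_{n_j}[\rho_j]\to\J_*$, where $\J_*$ has norm at most
$2$ and is reflectionless on $K$. By (\ref{small}) its spectral measures at the sites $0$
and $-1$ are supported in $K$. The two corresponding basis vectors form a cyclic system,
because all $a_l>0$. Hence $\J_*\in\T(K)$. Fix $m\ge0$ with $S^m\J_*\in\OO$.

\smallskip

{\it Step 3. Performing the shift.}
We now increase $n$ by $m$ while keeping the weight on $K$ almost unchanged, up to a
constant factor. The density of $\omega_K$ belongs to $L_{3/2}$. Hence it is the $L_{3/2}$
limit of densities $\hat\rho_j\in\X$, each a sum of a cutoff of $\rho_0$ near $\pm2$ and a
smooth function supported inside $K$. Repeating terms of this sequence, we can arrange
that $(\hat\rho_j-\rho_0)/n_j\to0$ in $C^\infty$. Then
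\[
\rho_j'=\frac{n_j\rho_j+m\hat\rho_j}{n_j+m}\to\tilde\rho\ \hbox{ in }\X,\qquad
(n_j+m)V_{\rho'_j}=n_jV_{\rho_j}+2v_j+\mathrm{const},
\]
where $v_j=m(V_{\hat\rho_j}/2-\log\mathrm{cap}\,K)$. By (\ref{Vrho}) and the H\"older
inequality, $v_j$ converges uniformly on $\R$ to
\[
m\,(L[\omega_K]-\log\mathrm{cap}\,K+W_0/2).
\]
This function is continuous, vanishes on $K$, and is $O(1+\lambda^2)$. We use a comparison
inequality in the spirit of \cite{MNT}, proved in the Appendix.

\begin{proposition}\label{p:comp}
Let $\psi_k$ and $\tilde\psi_k$ be the $k$th orthonormal functions for the weights $w$
and $we^{-2v}$. Then, in the norm of $L_2(\R)$,
\[
\|\tilde\psi_k-\psi_k\|^2\le2\|(\cosh v-1)\psi_k\| .
\]
\end{proposition}

Take $w=\exp\{-n_jV_{\rho_j}\}$, $v=v_j$ and $k=n_j+l$ with $l$ fixed. By Lemma
\ref{lem:1} the measures $\psi_k^2\,d\lambda$ converge weakly to a measure on $K$, and
their tails are controlled by (\ref{tail}) with $W=W_0$. Hence
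$\|\tilde\psi_k-\psi_k\|\to0$. The Jacobi coefficients are the scalar products
$(\lambda\psi_k,\psi_k)$ and $(\lambda\psi_k,\psi_{k-1})$. Both $\|\lambda\psi_k\|$ and
$\|\lambda\tilde\psi_k\|$ are bounded, again by (\ref{tail}). So the coefficients with
index $n_j+l$ have the same limits for the two weights, that is,
\[
\J_{n_j+m}[\rho_j']\to S^m\J_*\in\OO .
\]
Thus $\rho'_j$ belongs to (\ref{open}) for large $j$, and (\ref{open}) is dense.

Finally, the range of $a_0$ on $\RR(E)$ is given by Proposition \ref{p:range}. Expanding
(\ref{H}) at infinity we get $b_0=\int_E(\xi-1/2)\,dt$, which gives the range of $b_0$.
\hfill$\square$

\medskip

To prove Corollary \ref{cor:2}, let $A_k(s)$ be the squared norm of the $k$th monic
orthogonal polynomial for the weight $e^{-nV(\lambda)+s\lambda}$. Then
\[
\mathbf E\,e^{s\mathrm{Tr}M}=\prod_{k<n}\frac{A_k(s)}{A_k(0)},\qquad J_k^2=\frac{A_k}{A_{k-1}},
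\]
and the Toda equations $(\log A_k)'=b_k$, $b_k'=J_{k+1}^2-J_k^2$ hold. Hence the second
and third cumulants of $\mathrm{Tr}\,M$ are $J_n^2$ and $J_n^2(b_n-b_{n-1})$. The fourth
is a fixed polynomial in the neighboring coefficients, so it is bounded. Therefore, if
$\J^{(n,n)}\to\J$ along a subsequence, the centered trace is tight, and each of its limit
laws along this subsequence has variance $a_0^2$ and third moment $a_0^2(b_0-b_{-1})$.
This gives the first assertion.

For the second take $\xi\equiv1/2$, so that $b_0=0$ and $d\nu=2\rho_0\,dt$. Take $f=0$ on
$E\cap[0,2)$ and $f=1$ on $E\cap(-2,0)$. Then
\[
a_0^2b_{-1}=\int t\,d\nu_-(t)=\int_E|t|\rho_0(t)\,dt>0,
\]
so the third moment is not zero. By Theorem \ref{thm:2} this $\J$ is a limit point.

\section{Auxiliary results}\label{sec:3}

{\it Proof of Lemma \ref{lem:1}.}
By (\ref{tail}), applied to $k_j+l$, the upper limit of the modulus of every entry is at
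most $\max\{|\lambda|:W(\lambda)=0\}$. So a subsequence converges to a bounded matrix
$\J$. Each moment of $\psi^2_{k_j+l}\,d\lambda$ is a polynomial in finitely many entries.
Hence these measures converge weakly to the spectral measure $\mu_l$ of $\J$ at the site
$l$. By (\ref{tail}), all $\mu_l$ are supported in $\{W=0\}$.

Let $k=k_j+l$, let $x_1,\dots,x_k$ be the zeros of $P_k$, and let
$\phi\in C_0^\infty(\R)$. Orthogonality gives $\int\psi_k^2(\lambda-x_i)^{-1}d\lambda=0$.
Therefore the identity $\int(\phi\psi_k^2)'\,d\lambda=0$ can be written as
\[
\int V_j'\phi\,\psi_k^2\,d\lambda=\frac1{n_j}\int\phi'\psi_k^2\,d\lambda
+\frac2{n_j}\sum_{i=1}^k\int\frac{\phi(\lambda)-\phi(x_i)}{\lambda-x_i}\,\psi_k^2\,d\lambda .
\]
Choose $\phi(\lambda)=(\lambda-z)^{-1}$ near $\{W=0\}$, with $\Im z>0$, and pass to the
limit using Proposition \ref{p:pot}. With $g(z)=\int(\lambda-z)^{-1}d\N$ we obtain the
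first of the relations
\begin{equation}\label{loop}
\int\frac{V'(\lambda)\,d\mu_l(\lambda)}{\lambda-z}=-2g(z)G_{ll}(z),\qquad
\int\frac{V'(\lambda)\,d\N(\lambda)}{\lambda-z}=-g^2(z).
\end{equation}
The second is the usual equation for the Stieltjes transform of the IDS. Take the
imaginary parts of the boundary values, which exist almost everywhere. The second
relation gives $V'=-2\Re g$ a.e. on $\{\rho>0\}$. The first gives
\[
V'\,\Im G_{ll}=-2\Re g\,\Im G_{ll}-2\pi\rho\,\Re G_{ll}.
\]
Hence $\Re G_{ll}=0$ a.e. on $\{\rho>0\}$. \hfill$\square$

\medskip

{\it Proof of Lemma \ref{lem:2}.}
Put $\gamma=|K|/4$. Let $A_k$ be the minimum of $\int Q^2e^{-nV}d\lambda$ over real monic
polynomials of degree $k$, so that $(J_k^{(n)})^2=A_k/A_{k-1}$. Adding a constant to $V$,
we may assume that $W_t:=V-2L[\N_t]$ vanishes on $K$. It is then positive elsewhere. We
prove that
\begin{equation}\label{two}
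\liminf A_{k-1}\ge2\pi/\gamma,\qquad\limsup A_k\le2\pi\gamma .
\end{equation}
The first bound is obtained by duality, as in \cite{Wi}. The second is obtained by placing
zeros at centers of mass, as in \cite{To}.

Let $\mu$ be the measure on $K$ which on each $K^i$ is proportional to $\N_t$ and has
mass $k^i$. By assumption, uniformly on $\R$,
\begin{equation}\label{nV}
nV=2L[\mu]+nW_t+o(1)\log(2+|\lambda|).
\end{equation}
Since the $k^i$ are integers, $\Lambda(z)=\exp\int\log(z-y)\,d\mu(y)$ is single valued
outside $K$, and $\Lambda(z)\sim z^k$ at infinity. Its boundary value from above is
$e^{L[\mu]+i\theta}$, where $\theta(\lambda)=\pi\mu((\lambda,\infty))$. Define
\[
s(z)=\prod_i\Big(\frac{z-\beta_i}{z-\alpha_i}\Big)^{1/4}
=\exp\Big\{\frac14\int_K\frac{dy}{y-z}\Big\}=1-\frac\gamma z+O(z^{-2}),\qquad
F=\frac{s+s^{-1}}2 .
\]
On $K$ we use boundary values from above. There $s=re^{i\pi/4}$ with $r>0$, and
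$|F|^2=(r^2+r^{-2})/4$. Comparing the coefficients of $1/z$ in the Cauchy formulas
$s^{\pm2}(z)=1\pm\pi^{-1}\int_Kr^{\pm2}(y-z)^{-1}dy$, we find
\begin{equation}\label{F2}
\int_K|F|^2d\lambda=\pi\gamma .
\end{equation}

If $Q$ is real and monic of degree $k-1$, then
\[
1=\frac1{2\pi i}\oint\frac{QF}{\Lambda}\,dz
=-\frac1\pi\int_KQe^{-L[\mu]}\,\Im(Fe^{-i\theta})\,d\lambda .
\]
We have $\theta=\pi n\N_t((\lambda,\infty))+o(1)$, and $\N_t$ has a positive density
inside $K$. So the Riemann--Lebesgue lemma and (\ref{F2}) give
$\int_K(\Im(Fe^{-i\theta}))^2d\lambda\to\pi\gamma/2$. The Schwarz inequality and
(\ref{nV}) now yield the first bound in (\ref{two}).

We turn to the second bound. The rational function $s^4$ maps the upper half plane into
itself, so its derivative on $\R$ is positive. It has simple poles at $\alpha_i$ and
simple zeros at $\beta_i$. Hence on each $K^i$ the function
$\varphi=\arg F=\arctan r^2-\pi/4$ decreases from $\pi/4$ to $-\pi/4$, and
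$-\varphi'\asymp d^{-1/2}$. Here $d=\dist(\lambda,\partial K)$, and $\asymp$ means that
the ratio lies between positive constants independent of $n$. Outside $K$ we have
$\Re F>0$, and $F>0$ on $\R\setminus K$. So
$\log F(z)=\pi^{-1}\int_K\varphi(y)(y-z)^{-1}dy$, and integration by parts gives
\begin{equation}\label{logF}
\log|F(z)|=L[\tau](z)-\frac14\sum_{e\in\partial K}\log|z-e|,\qquad
d\tau=-\frac{\varphi'}\pi\,dy .
\end{equation}

The measure $\kappa=\mu+\tau$ has mass $k^i+1/2$ on $K^i$ and density
$\asymp nd^{1/2}+d^{-1/2}$. Cut $K^i$ into consecutive intervals $I_0,\dots,I_{k^i+1}$,
where the two extreme ones have $\kappa$-mass $1/4$ and the inner ones have mass $1$. For
an inner interval $I$ let $x_I$ be its center of mass. For an extreme one let $x_I$ be the
endpoint of $K$ which it contains. Let $Q=\prod(\lambda-x_I)$, the product being over the
inner intervals of all $K^i$. Then $\deg Q=k$, and by (\ref{logF})
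\begin{equation}\label{Delta}
|Q|e^{-L[\mu]}=|F|e^{\Delta},\qquad\Delta=\sum_I\Delta_I,\qquad
\Delta_I(\lambda)=\int_I\log\Big|\frac{\lambda-x_I}{\lambda-y}\Big|\,d\kappa(y),
\end{equation}
where the sum is over all intervals, inner and extreme.

We claim that $\Delta\le C$ on $\R$. The bounds for the density of $\kappa$ show that for
large $n$
\begin{equation}\label{len}
|I_l|\asymp n^{-2/3}\big(1+\min\{l,k^i+1-l\}\big)^{-1/3}.
\end{equation}
They also show that this density is at most $C/|I|$ on an inner interval and at most
$C(|I|d)^{-1/2}$ on an extreme one. Hence $\Delta_I(\lambda)\le C$ if
$\dist(\lambda,I)\le|I|$. For other $\lambda$ the integrand is at most $\log2$. If $I$ is
inner and $\lambda\notin I$, Taylor's formula at $x_I$, whose linear term integrates to
zero, gives
\begin{equation}\label{tay}
0\le\Delta_I(\lambda)\le|I|^2/\dist(\lambda,I)^2 .
\end{equation}
Let $I_m$ be the interval of $K^i$ nearest to $\lambda$. By (\ref{len}),
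$|I_q|\ge c|I_l|(1+|q-l|)^{-1/3}$. Summing over $q$ between $l$ and $m$, we get
$\dist(\lambda,I_l)\ge c|I_l||l-m|^{2/3}$ if $|l-m|\ge2$. Thus for inner intervals
\begin{equation}\label{dom}
0\le\Delta_{I_l}(\lambda)\le C|l-m|^{-4/3},\qquad|l-m|\ge2,
\end{equation}
and the claim follows.

Now let $\lambda$ lie in a compact subset of the interior of $K^i$, and put
$v=\kappa([\alpha_i,\lambda])-1/4$. The extreme intervals contribute $o(1)$ to $\Delta$.
By (\ref{tay}), so do the other components of $K$. Since the density of $\N_t$ is
continuous and positive, the ratio of the maximum to the minimum of the density of
$\kappa$ on any fixed number of intervals around $\lambda$ tends to $1$. The remaining
terms are controlled by (\ref{dom}). For a constant density the sum is
\[
\sum_{l\in\mathbb Z}\int_l^{l+1}\log\Big|\frac{v-l-1/2}{v-y}\Big|\,dy=\log|2\cos\pi v|,
\]
by the product formula for the cosine and Stirling's formula. Hence
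$e^{\Delta}-2|\cos\pi v|\to0$ uniformly on the compact set. Using $\Delta\le C$ near the
endpoints, the Riemann--Lebesgue lemma, (\ref{nV}) and (\ref{F2}), we obtain
\[
\int_KQ^2e^{-nV}d\lambda=4\int_K|F|^2\cos^2\pi v\,d\lambda+o(1)\to2\pi\gamma .
\]
Outside $K$ we have $Q^2e^{-nV}\le C|F|^2(2+|\lambda|)e^{-nW_t}$, and the integral of
this function tends to zero by dominated convergence. This proves (\ref{two}).
\hfill$\square$

\medskip

{\it Proof of Lemma \ref{lem:3}.}
Let $\Gamma=\{\lambda\in[-2,2]:\dist(\lambda,K)\ge\delta\}$, which we may assume
non-empty. The set $K$ has a gap and is at positive distance from $E$. So we can choose a
closed interval $I\subset U\setminus K$ lying within distance $\delta/2$ of $K$. Then
$\dist(I,\Gamma)\ge\delta/2$.

Let $\G(z,y)$ be the Green function of the connected domain
$\Omega=\overline{\mathbb C}\setminus K$, and let $\omega_z$ be the density on $K$ of the
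harmonic measure at $z$. Since $\omega_\infty\in L_{3/2}$, Harnack's inequality shows
that $D(z)=\int_K\omega_z\log\omega_z\,d\lambda$ is locally bounded above in $\Omega$.

Let $h$ be a smooth function supported in $K\cup I$ with $\int h=0$. Let $P\ne0$ be a
polynomial of degree at most $n$, let $z_1,\dots,z_r$ be some of its zeros in $\Omega$,
and put
\[
\Phi=|P|^2\exp\{-2L[n\tilde\rho+h]\}.
\]
The function $\log\Phi+2\sum_i\G(\cdot,z_i)-2\int_I\G(\cdot,y)h(y)\,dy$ is subharmonic
and bounded above in $\mathbb C\setminus K$, with boundary values $\log\Phi$ on $K$. So at
$z$ it does not exceed $\int_K\omega_z\log\Phi\,d\lambda$. By Jensen's inequality,
\begin{equation}\label{PJ}
\log\Phi(z)\le\log\int_K\Phi\,d\lambda+D(z)-2\sum_{i=1}^r\G(z,z_i)+2\int_I\G(z,y)h(y)\,dy .
\end{equation}

Let $c=\min_{\Gamma\times I}\G>0$, and fix an integer $r\ge1$ with
\begin{equation}\label{r}
\sup_\Gamma D-cr/2<\log\delta .
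\end{equation}
Fix distinct interior points $x_1,\dots,x_r$ of $I$ and a smooth probability density
$\chi$ supported in the interior of $K$. For small $\eta>0$ let $\chi_\eta$ be a smooth
probability density supported in $[-\eta,\eta]$, and put
\[
h_\eta(\lambda)=\frac34\sum_{i=1}^r\big(\chi_\eta(\lambda-x_i)-\chi(\lambda)\big).
\]
We show that $h=h_\eta$ has the required property if $\eta$ is small. By (\ref{Vrho}),
$\psi_k^2$ coincides on $[-2,2]$ with the function $\Phi$ built from $P_k$. So if the
property fails for arbitrarily small $\eta$, there are $\eta_j\to0$, integers $n_j$ and
polynomials $Q_j$ of degree at most $n_j$ whose functions $\Phi_j$ satisfy
\begin{equation}\label{contr}
\int_{-2}^2\Phi_j\,d\lambda\le1,\qquad\max_\Gamma\Phi_j>\delta .
\end{equation}

The domain $\Omega'=\mathbb C\setminus\{x+iy:x\in K,\ y\le0\}$ is simply connected and
contains $I$ and $\Gamma$. Let $\Psi_j$ be an analytic function in $\Omega'$ with
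$|\Psi_j|=|Q_j|e^{-n_jL[\tilde\rho]}$. The potentials $L[h_{\eta_j}]$ are uniformly
bounded on $K\cup\Gamma$. Hence $\int_K|Q_j|^2e^{-2n_jL[\tilde\rho]}d\lambda\le C$, and
(\ref{PJ}), used with $h=0$ and no zeros, shows that the $\Psi_j$ are locally uniformly
bounded. Passing to a subsequence, we have $\Psi_j\to\Psi$ locally uniformly in
$\Omega'$. By the second inequality in (\ref{contr}), $\Psi\not\equiv0$.

For $|\lambda-x_i|\le\eta$ we have $L[h_\eta](\lambda)\le\frac34\log\eta+C$. So the first
inequality in (\ref{contr}) gives
\[
\frac1{2\eta_j}\int_{x_i-\eta_j}^{x_i+\eta_j}|\Psi_j|^2d\lambda\le C\eta_j^{1/2}\to0 .
\]
Thus $\Psi(x_i)=0$, and by Hurwitz's theorem $Q_j$ has zeros $z_{i,j}\to x_i$,
$i=1,\dots,r$. Substituting these zeros in (\ref{PJ}), we get uniformly on $\Gamma$
\[
\log\Phi_j\le D-\Big(2-\frac32\Big)\sum_{i=1}^r\G(\cdot,x_i)+o(1)\le D-\frac{cr}2+o(1).
\]
In view of (\ref{r}), this contradicts (\ref{contr}). \hfill$\square$

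\section{Appendix}

{\it Proof of Proposition \ref{p:range}.}
Call an analytic map of the upper half plane into itself a Herglotz function. Let
$w=a_0\sqrt{m_+m_-}$, with $\arg w=(\arg m_++\arg m_-)/2$. It is a Herglotz function, it
is real analytic on $\R\setminus[-R,R]$, and $w=-a_0/z+O(z^{-2})$. On $\R\setminus[-R,R]$
the function $G_{00}=m_+/(1-w^2)$ is finite and $m_+\neq0$, so $-1<w<1$ there. By
(\ref{mm}), $|w|=1$ a.e. on $B$. Therefore $\Theta=(1+w)/(1-w)$ is a Herglotz function
which is positive on $\R\setminus[-R,R]$, purely imaginary a.e. on $B$, and equal to $1$
at infinity. Consequently
\begin{equation}\label{zeta}
\Theta(z)=\exp\int_{-R}^R\frac{\zeta(t)\,dt}{t-z},\qquad0\le\zeta\le1,\qquad
\zeta=\frac12\ \hbox{ a.e. on }B .
\end{equation}
The coefficient of $1/z$ gives $2a_0=\int\zeta\,dt$. This integral lies between $|B|/2$
and $2R-|B|/2$.

Conversely, take any $\zeta$ as in (\ref{zeta}), and put $a_0=\frac12\int\zeta\,dt$,
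$w=(\Theta-1)/(\Theta+1)$. Then $w/a_0$ is the Stieltjes transform of a probability
measure on $[-R,R]$ with positive density a.e. on $B$. Join two copies of the
corresponding half-line Jacobi matrix by the entry $a_0$, so that $m_+=m_-=w/a_0$. The
resulting matrix satisfies (\ref{mm}). It has no spectrum outside $[-R,R]$, since $w^2<1$
there. \hfill$\square$

\medskip

{\it Proof of Proposition \ref{p:tori}.}
For large $j$ choose a finite union $K_j\subset[-2,2]\setminus E$ of closed intervals
which contains $\{\lambda\in[-2,2]:\dist(\lambda,E)\ge1/j\}$, and hence $K_0$. Since $E$
is nowhere dense, the length of the largest gap of $K_j$ tends to zero.

We first enlarge $K_j$ slightly so that the equilibrium masses of its components become
rationally independent (cf. \cite[Section 5.6]{Si}). To do this, move the right endpoints
of all components but the last. The continuous map from these $p-1$ endpoints to the first
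$p-1$ masses is injective. Indeed, let $K\ne K'$ be two such sets, and let $A$ be the set
of indices of the components which are longer in $K$. By symmetry we may assume
$A\neq\emptyset$, and $A$ does not contain the last index. The measures $\omega_K$ and
$\omega_{K'}$ are the balayages of $\omega_{K\cup K'}$ onto $K$ and $K'$. The first
balayage does not decrease the total mass of the components in $A$. The second strictly
increases the total mass of the other components. So the two vectors of masses differ.

By invariance of domain the map is open, and rational independence can be achieved. Then,
by Proposition \ref{p:par}(iii) and Kronecker's theorem, every forward orbit of $S$ is
dense in $\T(K_j)$. It remains to show that $\T(K_j)$ meets $\OO$ for large $j$. We adapt
the averaging of $\xi$ over gaps from \cite[Section 3]{PR}. There the approximating sets
are constructed together with the matrices, while here they are given in advance.

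Let $\J\in\OO\cap\RR(E)$ have the data $(\xi,f)$, with $R=2$. Weak convergence of $\xi$
implies convergence of $H$ and $b_0$, and weak convergence of $\nu$. If $\nu_+$ also
converges weakly, then all entries converge. Since $\xi=1/2$ on $U$, the measure $\nu$ has
the density $|H|/\pi$ on $[-2,2]\setminus E$, and
\[
\nu_+=\tfrac12\,\nu|_U+f\,\nu|_E .
\]
Approximating in $L_1(\nu|_E)$, we may assume that $f$ coincides on $E$ with a continuous
function $f_0:[-2,2]\to[0,1]$.

Next replace $\xi$ by $(1-2\e)\xi+\e$, keeping $f_0$. Then $H$ is replaced by
$H_\e=H^{1-2\e}(z^2-4)^\e$, and $|H_\e|\le|H|+2$ on $U$. By dominated convergence
$\nu_\e|_U\to\nu|_U$ as $\e\to0$, and therefore $\nu_\e|_E\to\nu|_E$ weakly. The new
matrices thus converge to $\J$, and we may assume that $\e\le\xi\le1-\e$. Then $\nu$ has
no atoms. Indeed, along non-tangential rays ending at an atom, $\arg H$ would approach
values arbitrarily close to $0$ and to $\pi$, whereas $\arg H=\pi\xi$ on $(-2,2)$.

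Define $\xi_j=1/2$ on $K_j$. On each gap $(\alpha,\beta)$ of $K_j$ define
$\xi_j=\mathbf 1_{(x,\beta)}$, where $\beta-x=\int_\alpha^\beta\xi\,dt$. Let $H_j$ and
$\nu_j$ be given by (\ref{H}). Since the gaps shrink, $\xi_j\to\xi$ and $\nu_j\to\nu$
weakly. For $\lambda$ in the interior of $K_j$
\[
\log\Big|\frac{H_j(\lambda)}{H(\lambda)}\Big|
=\sum_{(\alpha,\beta)}\int_\alpha^\beta\frac{\xi_j(t)-\xi(t)}{t-\lambda}\,dt\le0,
\]
because on each gap $1/(t-\lambda)$ decreases and the mass of $\xi$ has been moved to the
right. For fixed $\lambda\in U$ the gaps stay away from $\lambda$, so this expression
tends to zero. By dominated convergence $\nu_j|_{K_j}\to\nu|_U$ in total variation. Hence
the atomic part $\nu_j'$ of $\nu_j$ converges weakly to $\nu|_E$. As the limit has no
atoms, the largest atom of $\nu'_j$ tends to zero.

Going from left to right, keep an atom of $\nu_j'$ whenever the mass kept so far is less
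than the $f_0\nu_j'$-mass up to and including that atom. Let $\nu_j''$ be the sum of the
kept atoms. The distribution functions of $\nu_j''$ and $f_0\nu_j'$ differ by at most the
largest atom. Therefore
\[
\tfrac12\,\nu_j|_{K_j}+\nu_j''\to\tfrac12\,\nu|_U+f_0\,\nu|_E=\nu_+
\]
weakly. By Proposition \ref{p:par}(ii), the function $\xi_j$ and the measure on the left
are the data of a matrix in $\T(K_j)$. These matrices converge to $\J$, so they lie in
$\OO$ for large $j$. \hfill$\square$

\medskip

{\it Proof of Proposition \ref{p:comp}.}
Let $q>0$ be the ratio of the leading coefficients of $\tilde P_k$ and $P_k$. By
orthogonality with respect to $w$ and to $we^{-2v}$ respectively,
\[
\int\tilde\psi_k\psi_ke^{v}\,d\lambda=q,\qquad\int\tilde\psi_k\psi_ke^{-v}\,d\lambda=q^{-1}.
\]
Hence $\int\tilde\psi_k\psi_k\cosh v\,d\lambda\ge1$, and
\[
\|\tilde\psi_k-\psi_k\|^2=2-2\int\tilde\psi_k\psi_k\,d\lambda
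\le2\int\tilde\psi_k\psi_k(\cosh v-1)\,d\lambda .
\]
The Schwarz inequality completes the proof. \hfill$\square$

\end{document}
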